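\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\title{Tail-Immune Innovations Characterize Martin--L\"of Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\res}{\upharpoonright}
\newcommand{\Bits}[1]{\{0,1\}^{#1}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
Cut a binary sequence into blocks of lengths $1,2,4,\ldots$. Call it
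\emph{tail-immune} if no Turing functional, given the index of a block and all
later blocks, guesses that block correctly infinitely often. We prove that a
sequence is Martin--L\"of random if and only if all its innovation sequences,
that is, its error sequences under total computable predictors, are
tail-immune. Two of them suffice: the sequence itself and its errors under one
fixed predictor. A single tail-immune sequence need not be random, but one
fixed causal channel turns every such sequence into a Martin--L\"of-random
one. For this it is enough that the complexity of the first $n$ bits, given
$n$ and the remaining bits, tends to infinity. Consequently, an oracle
computes a Martin--L\"of-random sequence exactly when it computes a function
$f(n)<2^{n+1}$ whose values no functional guesses infinitely often from the
later values. For a computable nondecreasing bound $h$, all such functions
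below $h$ compute random sequences if and only if $h(n)\leq2^{2^{O(n)}}$.
\end{abstract}

\section{Introduction}

The standard definitions of Martin--L\"of randomness keep track of a quantity:
measure, code length, or capital. An immunity property says only that no
algorithm succeeds at some task infinitely often. Such properties are usually
much weaker than randomness, even in computational strength. We show that the
gap closes when the task is to name the past after reading the future.

We use the causal model of Leshem \cite{Leshem}. A \emph{predictor} is a total
computable map $P:2^{<\omega}\to\{0,1\}$, and a \emph{schedule} is an infinite
computable set $S=\{s_0<s_1<\cdots\}$. The \emph{innovation sequence} of a real
$X$ and its \emph{trace} through the channel $(P,S)$ are
\[
I_P^X(n)=X(n)\oplus P(X\res n),\qquad J_{P,S}^X(k)=I_P^X(s_k).
\]
The reals below $X$ in sequential-innovation reducibility (SIR) are its traces.
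Leshem calls $X$ reservoir-immune if every $I_P^X$ is bi-immune, and proves
that the random SIR degrees form a proper part of the reservoir-immune ones.
We find an immunity property which, put in place of bi-immunity, gives exactly
the random part.

Write $\sigma^nf$ for the tail $m\mapsto f(n+m)$. A function
$f\in\omega^\omega$ is \emph{tail-diagonal} if, for every Turing functional
$\Phi$,
\[
\Phi^{\sigma^{n+1}f}(n)=f(n)\quad\text{for only finitely many }n.
\]
The functional may diverge or err elsewhere. A real is \emph{tail-immune} if
its consecutive blocks of lengths $1,2,4,\ldots$, read as numbers, form a
tail-diagonal function. The \emph{tail complexity} of $X$ is
\[
T_X(n)=K^{\sigma^nX}(X\res n\mid n),
\]
where $K$ is prefix-free complexity. Logarithms are binary.

\begin{theorem}[Main theorem: randomness from tail immunity]
\label{thm:main}
There are predictors $Q$ and $P$ such that the following hold.
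\begin{enumerate}[label=(\roman*)]
\item A real $X$ is Martin--L\"of random if and only if all its innovation
sequences are tail-immune, and if and only if $X$ and $I_Q^X$ are tail-immune.
\item Suppose that $T_X(n)\to\infty$, which holds for every tail-immune $X$.
Then $J_{P,S}^X$ is Martin--L\"of random for $S=\{4^k:k\in\omega\}$, and also
for every schedule with $T_X(s_k)-k-\log\log k\to\infty$.
\item Let $h\geq2$ be computable and nondecreasing. Every tail-diagonal $f<h$
computes a Martin--L\"of-random real if and only if $\log\log h(n)=O(n)$. If
this holds and $\sum_n1/h(n)<\infty$, then an oracle computes a
Martin--L\"of-random real exactly when it computes a tail-diagonal $f<h$.
\item Let $p\in(0,1)$ be computable, and let $X$ be Martin--L\"of random for
the Bernoulli measure $\mu_p$. Then $J_{P,S}^X$ is fair-coin Martin--L\"of
random whenever the upper density of $S$ is below the binary entropy $H(p)$.
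No predictor achieves this on a schedule of upper density above $H(p)$.
\end{enumerate}
\end{theorem}

Clause (i) is Theorem~\ref{thm:characterization}, clause (ii) is
Theorem~\ref{thm:extraction}, clause (iii) is Theorem~\ref{thm:threshold} with
Corollary~\ref{cor:degrees}, and clause (iv) is
Proposition~\ref{prop:bernoulli}. Both predictors are found by exhaustive
search, and we make no claim about their efficiency.

Access to the tail is essential. Without it, tail-diagonality becomes eventual
difference from every partial computable function, which has the strength of a
diagonally noncomputable (DNC) function \cite{KMS}. DNC functions need not
compute random reals \cite{AKLS}, even when they grow arbitrarily slowly
\cite{GM}. Ordinary initial-segment complexity does not suffice either. A real
of effective dimension $1/2$ may compute nothing of larger dimension
\cite{Miller}, and a real of dimension $1$ may compute no random real
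\cite{GM}. By clause (ii), any divergence of the tail complexity suffices.

There are several related positive results. Zimand \cite{Zimand} obtains
dimension $1$ from two independent reals of positive dimension. Finite
Chor--Goldreich sources, in which each block has entropy given the blocks on
one side, can be condensed deterministically with a small entropy gap
\cite{DMOZ,GLZ}. Clause (ii) is an infinite, individual-sequence analogue of
this, with no hypothesis on separate blocks. The closest precedent we know for
clause (i) is Petrovi\'c's theorem that two sequence-set betting strategies
detect every nonrandom real \cite{Petrovic}. Guessing single bits of a random
real from its other bits is studied in \cite{EMV}.

The proof of clause (i) views a predictor as the signing of a tower of graph
$2$-lifts. We choose the signs with the local lemma, following Bilu and Linial
\cite{BL}. Their spectral estimate bounds the average degree of small sets in a
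$D$-regular tower by roughly $\sqrt D$. We need a bound polylogarithmic in $D$,
and obtain it from a nonlinear potential. Layered greedy matching, as in
\cite{MRS}, then converts the expansion into short lists. The negative half of
clause (iii) applies the bushy-tree pigeonhole principle \cite{KM} with time
reversed.

Section~2 relates tail immunity to tail complexity. Section~3 constructs $Q$,
and Section~4 proves the characterization. Section~5 constructs $P$ and proves
the extraction theorem. Section~6 treats Turing degrees, and Section~7 treats
Bernoulli sources.

\section{Tail immunity: model and definitions}

\subsection{Lists and calibration}

We write $X[m,n)$ for $X(m)\cdots X(n-1)$, $[\rho]$ for the cylinder of a
string $\rho$, and $\lambda$ for fair-coin measure. Unless another measure is
named, \emph{random} means Martin--L\"of random for $\lambda$. Fix a universal
test $(U_d)$ with $\lambda(U_d)\leq2^{-d}$. We use Solovay's criterion: a real
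that is random for a computable measure lies in only finitely many members of a
uniformly effectively open sequence with summable measures. See \cite{DH} for
background.

For $x\in\Bits n$, let $I_P(x)\in\Bits n$ and $J_{P,S}(x)\in\Bits{|S\cap n|}$
be the finite innovation and trace. The map $I_P$ is a bijection of $\Bits n$,
and the trace map sends $[x]$ onto $[J_{P,S}(x)]$. Moreover, $I_P^X$ has the
same SIR degree as $X$, and every trace of a random real is random
\cite[Section~2]{Leshem}.

\begin{definition}[List system]
Let $\kappa:\omega\to\omega$ be computable. A \emph{list system of capacity
$\kappa$} is a family of sets $L_n^W\subseteq\Bits n$, c.e.\ in
$W\in2^\omega$ uniformly in $n$ and $W$, with $|L_n^W|\leq\kappa(n)$. It
\emph{lists $X$ at $n$} if $X\res n\in L_n^{\sigma^nX}$.
\end{definition}

A listed string is described by its position in the enumeration. Hence
\begin{equation}\label{eq:list}
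X\text{ is listed at }n\quad\Longrightarrow\quad T_X(n)\leq\log\kappa(n)+O(1).
\end{equation}

\begin{proposition}[Calibration]
\label{prop:calibration}
Let $p\in(0,1)$ be computable and let $X$ be $\mu_p$-random.
\begin{enumerate}[label=(\roman*)]
\item $T_X(n)\geq-\log\mu_p[X\res n]-2\log n$ for almost all $n$.
\item Cut $X$ into consecutive blocks of computable lengths $\ell_j$ with
$\sum_j\max(p,1-p)^{\ell_j}<\infty$. Then the blocks form a tail-diagonal
function. In particular, $X$ is tail-immune.
\end{enumerate}
\end{proposition}

\begin{proof}
The reals violating (i) at $n$ form an effectively open set, uniformly in $n$.
For each fixed tail, Kraft's inequality bounds the total mass of the violating
prefixes by $n^{-2}$. Since prefix and tail are independent, the set has
measure at most $n^{-2}$. Likewise, the event that a given functional guesses
block $j$ is effectively open and has measure at most $\max(p,1-p)^{\ell_j}$.
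Solovay's criterion gives both assertions.
\end{proof}

\subsection{From short lists to a single guess}

\begin{lemma}[Tail immunity forces superlogarithmic complexity]
\label{lem:guess}
Cut $X$ into consecutive blocks of computable positive lengths
$\ell_j\leq2^{O(j)}$. If the blocks form a tail-diagonal function, then
$T_X(n)/\log n\to\infty$.
\end{lemma}

\begin{proof}
Suppose that $T_X(n)\leq c\log n$ for infinitely many $n$, where $c$ is an
integer. For $n\geq1$, let $L_{n,s}^W$ consist of the $y\in\Bits n$ for which a
description of length at most $c\log n$, given $n$ and the oracle $W$, halts
within $s$ steps. Then $|L_{n,s}^W|\leq n^c$. Put
$t_j=\ell_0+\cdots+\ell_{j-1}$, and choose an integer $B$ with
$t_{j+1}^{c+1}\leq B^{j+1}$ for all $j$.

A \emph{witness} for $(j,W)$ at stage $s$ is a pair $(n,y)$ such that
\[
\max(1,t_j)\leq n\leq s,\qquad y\in L_{n,s}^{\sigma^{n-t_j}W},\qquad
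y[t_j,n)=W\res(n-t_j).
\]
Call $(j,W)$ \emph{heavy} at stage $s$ if it has at least $2B^{j+1}$ witnesses.
This is decidable from $W$ and persists at later stages.

Let $v\in\Bits{\ell_j}$. At most $B^{j+1}$ witnesses for $(j,vW)$ have
$n<t_{j+1}$. Each of the others determines $v$ and is also a witness for
$(j+1,W)$. Therefore, at every stage,
\begin{equation}\label{eq:heavy}
(j,vW)\text{ is heavy for at least }2B\text{ strings }v
\quad\Longrightarrow\quad(j+1,W)\text{ is heavy}.
\end{equation}

Given $j$ and the oracle $W$, enumerate the strings $v$ in the order in which
the pairs $(j,vW)$ become heavy. Fix $j_0$. The pair
$(j_0,\sigma^{t_{j_0}}X)$ acquires infinitely many witnesses of the form
$(n,X\res n)$, so it is heavy at some stage $s$. No pair with $t_j>s$ has a
witness at that stage. Let $j\geq j_0$ be largest such that
$(j,\sigma^{t_j}X)$ is heavy at stage $s$. By \eqref{eq:heavy}, block $j$ of
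$X$ is among the first $2B$ strings enumerated from $j$ and
$\sigma^{t_{j+1}}X$.

Since $j_0$ was arbitrary, there is an $r\leq2B$ such that block $j$ is the
$r$th string enumerated for infinitely many $j$. This contradicts
tail-diagonality.
\end{proof}

\section{An expanding predictor}

Let $Q$ be a predictor and let $1\leq i\leq n$. The bipartite multigraph
$G_{i,n}$ has a left and a right copy of $\Bits{n-i}$ as its vertices. Its
edges are the strings $x\in\Bits n$, and $x$ joins
\[
x[i,n)\ \text{on the left}\qquad\text{to}\qquad I_Q(x)[i,n)\ \text{on the right}.
\]
The graph is regular of degree $D=2^i$, and it depends only on the values of
$Q$ at lengths below $n$. The first graph $G_{i,i}$ consists of two vertices
and $D$ parallel edges. In passing from $n$ to $n+1$, each vertex $w$ splits
into $w0$ and $w1$. An edge $x$ from $u$ to $v$ splits into two edges $xe$,
$e\in\{0,1\}$, and $xe$ joins $ue$ to $v(e\oplus Q(x))$. Thus $G_{i,n+1}$ is
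the $2$-lift of $G_{i,n}$ with signs $(-1)^{Q(x)}$.

For a linear order $\prec$ on the vertices, let $E_\prec$ be the set of edges
whose left endpoint precedes their right endpoint. For a real function
$\alpha$ on the vertices, write $\alpha_x$ for the product of its values at the
endpoints of $x$. An empty maximum is $0$.

\begin{lemma}[Choice of signs]
\label{lem:signs}
Put $\theta=1/18$. There are an integer $C$ and a predictor $Q$ such that, for
all $1\leq i\leq n$ and all $\prec$ and $\alpha$ on $G_{i,n}$,
\begin{equation}\label{eq:signs}
\sum_{x\in E_\prec}(-1)^{Q(x)}\alpha_x\leq
\theta\sum_{x\in E_\prec}|\alpha_x|
+Ci\sum_w\ \max_{x\in E_\prec,\ w\in x}|\alpha_x|.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $Q$ is defined below length $n$, and choose its values on
$\Bits n$ independently and uniformly. A \emph{pattern} consists of
\begin{itemize}
\item a number $1\leq i\leq n$ and a vertex set $V$ inducing a connected
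subgraph of $G_{i,n}$;
\item a function $\xi:V\to\{-1,1\}$;
\item a set $E$ with $|E|>Ci|V|$ which, for some $\prec$, is the set of edges
of $E_\prec$ with both endpoints in $V$.
\end{itemize}
The pattern is \emph{bad} if $\sum_{x\in E}(-1)^{Q(x)}\xi_x>\theta|E|$. By
Hoeffding's inequality, this has probability at most $z^2$, where
$z=\exp(-\theta^2|E|/4)$.

Fix $x$, $i$ and $m$, and count the patterns with $x\in E$ and $|V|=m$. There
are at most $D^{2m}$ choices of $V$, since a walk around a spanning tree visits
all of $V$. There are $2^m$ choices of $\xi$. An order induces an acyclic
orientation of the edges inside $V$, and this orientation determines $E$. An
acyclic orientation is determined by its outdegrees, because two distinct
orientations with equal outdegrees differ on a directed cycle. Hence there are
at most $(D+1)^m$ choices of $E$, and at most $2^{5im}$ patterns in all. For a
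large enough absolute constant $C$, every $x$ satisfies
\[
\sum_{\text{patterns with }x\in E}z
\leq\sum_{i,m\geq1}2^{5im}e^{-\theta^2Cim/4}\leq\theta^2/8.
\]
For a given pattern, the product of $1-z'$ over the patterns sharing an edge
with it is therefore at least $\exp(-2|E|\theta^2/8)=z$. Its probability of
being bad is thus at most $z\prod(1-z')$. This is the hypothesis of the general
Lov\'asz local lemma \cite[Lemma~5.1.1]{AS}, so some assignment has no bad
pattern. We take the first one, which a finite search finds.

Summing over connected components gives, for arbitrary $V$, $\xi$ and $\prec$,
\begin{equation}\label{eq:flat}
\sum_{x\in E}(-1)^{Q(x)}\xi_x\leq\theta|E|+Ci|V|,
\end{equation}
where $E$ is the set of edges of $E_\prec$ inside $V$.

For $s,t>0$, let $E_{s,t}$ consist of the edges of $E_\prec$ whose left
endpoint has $|\alpha|>s$ and whose right endpoint has $|\alpha|>t$. Let
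$V_{s,t}$ be the set of their endpoints. Then $E_{s,t}$ is exactly the set of
edges of $E_\prec$ inside $V_{s,t}$. Apply \eqref{eq:flat} to $V_{s,t}$ with
$\xi=\operatorname{sign}\alpha$, and integrate over $s,t>0$. An edge
$x\in E_\prec$ belongs to $E_{s,t}$ on a rectangle of area $|\alpha_x|$. A
vertex belongs to $V_{s,t}$ on a rectangle whose area is the corresponding
maximum in \eqref{eq:signs}. This proves \eqref{eq:signs}.
\end{proof}

From now on $Q$ is this predictor. Let $e(V)$ be the number of edges with both
endpoints in $V$.

\begin{proposition}[Small sets are sparse at every length]
\label{prop:sparse}
There is an integer $C'$ such that, for all $1\leq i\leq N$ and every vertex
set $V$ of $G_{i,N}$,
\[
|V|\leq2^{N-i-4i^2}\quad\Longrightarrow\quad e(V)\leq C'i^4|V|.
\]
\end{proposition}

\begin{proof}
Put
\[
\eta=\frac1{4i},\qquad a=2\eta,\qquad b=1-\eta,\qquad\Lambda=Ci,\qquad
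F(p,q)=\min(p^aq^b,p^bq^a).
\]
Since $a\leq b$, we have $F(p,q)=p^aq^b$ when $p\geq q$. For $i\leq n\leq N$
and a vertex $w$ of $G_{i,n}$, let $p_w$ be the fraction of its descendants in
$G_{i,N}$ that lie in $V$. For an edge $x$ with endpoints $u,v$, put
$F_x=F(p_u,p_v)$. Summing over the edges and vertices of $G_{i,n}$, define
\[
\mathcal E_n=2^{i-n}\sum_xF_x,\qquad
\mathcal V_n=2^{i-n}\sum_wp_w^{1+\eta}.
\]
We show that $\mathcal E_n-M\mathcal V_n$ is nonincreasing for
$M=96\Lambda^2/\eta^2$.

\emph{Elementary estimates.} For $|\eps|\leq1$, write
$(1\pm\eps)^c=m_c(\eps)\pm d_c(\eps)$, with $m_c$ even and $d_c$ odd. If
$0<c<1$, the nonconstant even coefficients of the binomial series are negative
and the odd ones are positive. Hence $0\leq m_c(\eps)\leq1-c(1-c)\eps^2/2$ and
$|d_c(\eps)|\leq d_c(1)|\eps|\leq|\eps|$. If $c=1+\eta$, all even coefficients
are positive, so
\begin{equation}\label{eq:convex}
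m_{1+\eta}(\eps)\geq1+\eta\eps^2/2.
\end{equation}

Fix $n<N$. Write $p_{w0}=p_w(1+\eps_w)$ and $p_{w1}=p_w(1-\eps_w)$, with
$\eps_w=0$ if $p_w=0$. Order the vertices of $G_{i,n}$ by decreasing $p_w$,
breaking ties arbitrarily. For an edge $x$, let $u$ be its earlier endpoint and
$v$ its later endpoint, and put
\[
\Delta_x=1-m_a(\eps_u)m_b(\eps_v),\qquad r_x=d_a(\eps_u)d_b(\eps_v).
\]
Then $\Delta_x\geq\max\{1-m_a(\eps_u),1-m_b(\eps_v)\}$. Also
\[
|d_a(\eps)|=(1+|\eps|)^a-m_a(\eps)\leq a|\eps|+1-m_a(\eps).
\]
Together these give
\begin{equation}\label{eq:local}
\Delta_x\geq\tfrac\eta4\max(\eps_u^2,\eps_v^2),\qquad
|r_x|\leq|\eps_u\eps_v|,\qquad
|r_x|\leq a|\eps_u\eps_v|+\Delta_x\leq9\Delta_x.
\end{equation}

\emph{One lift.} On both children of $x$, bound $F$ by the product that has
exponent $a$ at the child of $u$. The average of $F$ over the two children is
then at most $F_x(1-\Delta_x+(-1)^{Q(x)}r_x)$. With
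$\Sigma=\sum_xF_x\Delta_x$, we obtain
\begin{equation}\label{eq:step}
2^{n-i}(\mathcal E_{n+1}-\mathcal E_n)\leq-\Sigma+\sum_x(-1)^{Q(x)}F_xr_x.
\end{equation}
Here $F_xr_x=p_u^ad_a(\eps_u)\cdot p_v^bd_b(\eps_v)$. On the edges whose
earlier endpoint is on the left, this has the product form of
Lemma~\ref{lem:signs}. On the remaining edges it has that form for the reversed
order. Two applications of the lemma, together with \eqref{eq:local}, give
\begin{equation}\label{eq:cross}
\sum_x(-1)^{Q(x)}F_xr_x\leq
\tfrac12\Sigma+2\Lambda\sum_w\max_{x\ni w}F_x|\eps_u\eps_v|.
\end{equation}

For each $w$, choose an edge $x$ attaining the maximum, and let $w'$ be its
other endpoint. In all cases $F_x\leq p_{w'}^ap_w^b$.
\begin{itemize}
\item If $p_{w'}\leq D^2p_w$, put $w^*=w$. Then
$F_x\leq D^{2a}p_w^{1+\eta}=2p_{w^*}^{1+\eta}$.
\item Otherwise put $w^*=w'$. Then
$F_x\leq D^{-2b}p_{w'}^{1+\eta}\leq p_{w^*}^{1+\eta}/D$.
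\end{itemize}
The arithmetic--geometric mean inequality and \eqref{eq:local} give
\[
2\Lambda F_x|\eps_w\eps_{w'}|\leq
\tfrac14F_x\Delta_x+\frac{16\Lambda^2}{\eta}F_x\eps_{w^*}^2.
\]
Each edge is chosen at most twice. Each vertex occurs as $w^*$ at most once in
the first case and at most $D$ times in the second. The last term of
\eqref{eq:cross} is therefore at most
\[
\tfrac12\Sigma+\frac{48\Lambda^2}{\eta}\sum_wp_w^{1+\eta}\eps_w^2.
\]
Substituting into \eqref{eq:step} cancels $\Sigma$. By \eqref{eq:convex}, it
follows that $\mathcal E_{n+1}-\mathcal E_n\leq M(\mathcal V_{n+1}-\mathcal V_n)$.

\emph{The two ends of the tower.} Let $\delta=2^{i-N}|V|\leq2^{-4i^2}$. At
length $N$ we have $\mathcal E_N=2^{i-N}e(V)$ and $\mathcal V_N=\delta$. At
length $i$ both vertices have $p_w\leq\delta$, so
$\mathcal E_i\leq2^i\delta^{1+\eta}\leq\delta$. Hence $e(V)\leq(M+1)|V|$, and
$M=O(i^4)$.
\end{proof}

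\section{The random region}

\begin{proposition}[Nonrandomness reveals the past]
\label{prop:twolists}
There are two list systems of capacity $O(n^5)$ with the following property.
For every nonrandom $X$, either the first lists $X$ at infinitely many $n$, or
the second lists $I_Q^X$ at infinitely many $n$.
\end{proposition}

\begin{proof}
For each $j\geq5$ we set up a \emph{station} of height
$i=\lfloor\sqrt{j/5}\rfloor$. For every $W\in2^\omega$, the station keeps a
left list and a right list, each with room for $4C'i^4$ entries.

Enumerate each $U_{j+1}$ as a union of cylinders, and submit these cylinders to
station $j$. Dovetail the enumerations, splitting cylinders as needed so that
their lengths are nondecreasing. Station $j$ handles a cylinder $[\rho]$ as
follows. If $[\rho]$ is contained in a cylinder that this station has already
received, it does nothing. Otherwise, for each $X\in[\rho]$:
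\begin{enumerate}[label=(\alph*)]
\item if the left list of $\sigma^iX$ is not full, it adds $X\res i$ to that list;
\item failing that, if the right list of $\sigma^iI_Q^X$ is not full, it adds
$I_Q^X\res i$ to that list;
\item if both lists are full, it passes $X$ at once to station $j+1$.
\end{enumerate}

We show by induction along the construction that the set $O_j$ of reals
received by station $j$ satisfies
\begin{equation}\label{eq:station}
\lambda(O_j)\leq2^{-j}.
\end{equation}
Let $N=|\rho|$ be the current length. When station $j$ receives $[\rho]$,
\eqref{eq:station} gives $N\geq j\geq i$. Since earlier cylinders are no
longer, the lists of $W$ depend only on $W\res(N-i)$. Thus the lists are
attached to the vertices of $G_{i,N}$, the cylinder is the edge $\rho$, and all
its members receive the same treatment. In particular, the construction is
computable.

View $O_j$ as a set of at most $2^{N-j}$ edges, and let $V$ be the set of
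vertices with full lists. Each edge has contributed at most one entry, so
\[
|V|\leq\frac{2^{N-j}}{4C'i^4}\leq2^{N-i-4i^2}.
\]
Every edge passed on has both endpoints in $V$. By
Proposition~\ref{prop:sparse}, there are at most $2^{N-j-2}$ such edges.
Station $j+1$ receives only these and subsets of $U_{j+2}$, so
$\lambda(O_{j+1})\leq2^{-j-1}$. Station $5$ receives only subsets of $U_6$.
This proves \eqref{eq:station}.

A cylinder of length $N$ never reaches station $N+1$, by \eqref{eq:station}.
Hence every real received by station $j$ makes an entry at some station
$j'\geq j$. A nonrandom real is received by every station, so it makes entries
at infinitely many heights. Finally, take the union of the left lists over the
$5(2i+1)$ stations of height $i$, and do the same on the right. These are the
required list systems.
\end{proof}

\begin{theorem}[Characterization of Martin--L\"of randomness]
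\label{thm:characterization}
For $X\in2^\omega$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $X$ is Martin--L\"of random;
\item every innovation sequence of $X$ is tail-immune;
\item $X$ and $I_Q^X$ are tail-immune;
\item for both $Y=X$ and $Y=I_Q^X$, we have $T_Y(n)\geq6\log n$ for almost all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Innovation sequences of a random real are random, so (i) implies (ii) by
Proposition~\ref{prop:calibration}. The zero predictor has innovation sequence
$X$, so (ii) implies (iii). Lemma~\ref{lem:guess} shows that (iii) implies
(iv). If $X$ is not random, Proposition~\ref{prop:twolists} and
\eqref{eq:list} give $T_Y(n)\leq5\log n+O(1)$ infinitely often for one of the
two reals $Y$. Thus (iv) implies (i).
\end{proof}

\begin{corollary}[The random SIR degrees]
An SIR degree is random if and only if all its members are tail-immune.
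\end{corollary}

\begin{proof}
All members of a random degree are random, hence tail-immune. Conversely, the
degree of $X$ contains both $X$ and $I_Q^X$.
\end{proof}

\begin{remark}[One innovation sequence is insufficient]
A $\mu_{1/3}$-random real is tail-immune but not fair-coin random. For any
given predictor, it is the innovation sequence of some real, and that real is
not random. Thus the number two in Theorem~\ref{thm:characterization}(iii) is
optimal.
\end{remark}

\begin{problem}[The logarithmic bound]
Is there a predictor $Q'$ such that $X$ is random whenever the tail
complexities of $X$ and $I_{Q'}^X$ both tend to infinity?
\end{problem}

\section{Random traces of a single sequence}

We next show that one tail-immune real always has a random trace. The main step
is a finite inequality: a set of strings whose traces are all atypical must
have many distinct suffixes.

For a finite or infinite set $S=\{s_0<s_1<\cdots\}$, define the weights
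\[
w_S(i)=3\quad(i\notin S),\qquad
w_S(s_k)=3+6\cdot2^k\lceil\log(k+3)\rceil.
\]
For $A\subseteq\Bits n$, put
\[
N_i(A)=|\{x[i,n):x\in A\}|,\qquad\cost_S(A)=\sum_{i<n}w_S(i)N_i(A).
\]
Note that $|A|=N_0(A)\geq N_1(A)\geq\cdots$.

\begin{proposition}[Suffix inequality]
\label{prop:suffix}
There is a predictor $P$ such that, for every $n$, every $S\subseteq\omega$,
every nonempty $A\subseteq\Bits n$, and every
$\phi:\Bits{|S\cap n|}\to[0,\infty)$ of average at most $1$,
\[
\prod_{x\in A}\phi(J_{P,S}(x))\leq2^{1+\cost_S(A)}.
\]
\end{proposition}

\begin{proof}
Put $\gamma_k=1+1/(k+1)$. For $S\subseteq n$, define
\[
Z_n(S,\phi)=\sum_{\varnothing\neq A\subseteq\Bits n}2^{-\cost_S(A)}
\prod_{x\in A}\phi(J_{P,S}(x)).
\]
Let $z_n(S)$ be its supremum over nonnegative $\phi$ of average at most
$\gamma_{|S|}$. We define $P$ one length at a time, maintaining
\begin{equation}\label{eq:invariant}
\sum_{S\subseteq n}z_n(S)\leq2.
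\end{equation}
This implies the proposition. For $n=0$, the sum equals $\gamma_0=2$.

We first introduce finite families of test functions. Let $\mathcal F_k$ consist
of the functions on $\Bits{k+1}$ of average at most $\gamma_k$ whose values are
nonnegative integer multiples of $\gamma_k-\gamma_{k+1}$. By rounding up, every
nonnegative function on $\Bits{k+1}$ of average at most $\gamma_{k+1}$ lies
pointwise below a member of $\mathcal F_k$. Since
$\gamma_k/(\gamma_k-\gamma_{k+1})=(k+2)^2$, we have, with $m=2^{k+1}$,
\[
|\mathcal F_k|=\binom{m(k+2)^2+m}{m}\leq(k+3)^{3m}.
\]
In particular, $2^{w_S(s_k)}\geq8|\mathcal F_k|$.

Assume \eqref{eq:invariant} at $n$. Let $S'\subseteq n+1$, $S=S'\cap n$ and
$k=|S|$. Split $A\subseteq\Bits{n+1}$ according to the last bit, putting
$A_e=\{x:xe\in A\}$. Then
\[
\cost_{S'}(A)=\sum_{e:\,A_e\neq\varnothing}\bigl(\cost_S(A_e)+w_{S'}(n)\bigr).
\]
Consequently,
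\begin{equation}\label{eq:factor}
1+Z_{n+1}(S',\phi)=\prod_{e=0,1}\bigl(1+2^{-w_{S'}(n)}Z^e(S',\phi)\bigr),
\end{equation}
where
\[
Z^e(S',\phi)=\sum_{\varnothing\neq A\subseteq\Bits n}2^{-\cost_S(A)}
\prod_{x\in A}\phi(J_{P,S'}(xe)).
\]

If $n\notin S'$, then $Z^0=Z^1=Z_n(S,\phi)$, and we put $g(S')=2z_n(S)$. These
numbers sum to at most $4$. If $n\in S'$, put
\[
g(S')=\frac1{|\mathcal F_k|}\sum_{\psi\in\mathcal F_k}
\bigl(Z^0(S',\psi)+Z^1(S',\psi)\bigr).
\]
Choose the values of $P$ on $\Bits n$ independently and uniformly. For fixed
$e$, the last trace bits $e\oplus P(x)$ are then independent and uniform. Hence
\[
\mathbb E\,Z^e(S',\psi)=Z_n(S,\bar\psi)\leq z_n(S),\qquad
\text{where }\bar\psi(y)=\tfrac12\bigl(\psi(y0)+\psi(y1)\bigr).
\]
Some assignment therefore has $\sum_{S'\ni n}g(S')\leq4$. This sum is a
rational number computable from the assignment, so we can take the first such
assignment.

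In both cases, every $\phi$ of average at most $\gamma_{|S'|}$ satisfies
\[
2^{-w_{S'}(n)}\bigl(Z^0(S',\phi)+Z^1(S',\phi)\bigr)\leq g(S')/8\leq\tfrac12.
\]
When $n\in S'$, this follows by bounding $\phi$ by a member of $\mathcal F_k$.
For $u,v\geq0$ with $u+v\leq1$, we have $(1+u)(1+v)-1\leq2(u+v)$. Thus
\eqref{eq:factor} gives $z_{n+1}(S')\leq g(S')/4$. Summing over $S'$ proves
\eqref{eq:invariant} at $n+1$.
\end{proof}

From now on $P$ is this predictor.

\begin{lemma}[Listing the sources of nonrandom traces]
\label{lem:slots}
Let $S$ be a schedule, and let $\kappa$ be computable with
\begin{equation}\label{eq:capacity}
\sum_{i<n}\kappa(i)\geq2+\sum_{i<n}w_S(i)\qquad(n\geq1).
\end{equation}
There is a list system of capacity $\kappa$ that lists $X$ at infinitely many
positions whenever $J_{P,S}^X$ is not random.
\end{lemma}

\begin{proof}
Write $J=J_{P,S}$. For a string $y$, let $\nu(y)$ be the number of $d\geq1$
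with $[y]\subseteq U_{2d}$. If $\nu(y)>0$, the largest such $d$ is at least
$\nu(y)$. Hence the average of $2^\nu$ at any fixed length is at most
$1+\sum_{d\geq1}2^d4^{-d}=2$. Apply Proposition~\ref{prop:suffix} to
$\phi=2^{\nu-1}$. For $n\geq1$ and nonempty $A\subseteq\Bits n$, we get
\begin{equation}\label{eq:hall}
\sum_{x\in A}\nu(J(x))\leq2|A|+\cost_S(A)\leq\sum_{i<n}\kappa(i)N_i(A).
\end{equation}
The second inequality follows from \eqref{eq:capacity} by summation by parts,
since $N_i(A)$ is nonincreasing.

For each $d\geq1$, enumerate $\{X:J^X\in U_{2d}\}$ as a disjoint union of
cylinders $[\rho]$. Each of them satisfies $[J(\rho)]\subseteq U_{2d}$.
Dovetail the enumerations so that the lengths are positive and nondecreasing.

For every pair $(i,W)$, keep a list with room for $\kappa(i)$ entries, allowing
repetitions. The \emph{lists of $X$} are those indexed by $(i,\sigma^iX)$. When
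$[\rho]$ is enumerated, each $X\in[\rho]$ finds the least $i$ for which its
list is not full, and adds $X\res i$ to that list.

We claim that $i<n$, where $n=|\rho|$. Assume this for all earlier steps. Then,
for $i<n$, the list $(i,W)$ depends only on $W\res(n-i)$. We may therefore
speak of the $n$ lists of a string $x\in\Bits n$, and the state of the
construction is a computable finite table. Let $A$ be the set of
$x\in\Bits n$ whose $n$ lists are all full, and suppose that $\rho\in A$.

Consider an entry in the $i$th list of some $x\in A$. It was made by a string
$x'$ with $x'[i,n)=x[i,n)$. The lists of $x'$ below $i$ were full when the
entry was made, and its lists from $i$ onward are those of $x$. Thus
$x'\in A$. It follows that members of $A$ have made at least
$\sum_{i<n}\kappa(i)N_i(A)$ entries. However, each $x$ has made at most
$\nu(J(x))$ entries, and $\rho$ has made strictly fewer, since its current
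entry is pending. This contradicts \eqref{eq:hall} and proves the claim.

Distinct members of $[\rho]$ have distinct tails at each $i<n$, so no list
overflows. If $J^X$ is not random, then $X$ makes one entry for every $d$. Each
of its lists is finite, so $X$ is listed at infinitely many positions.
\end{proof}

\begin{theorem}[Extraction from divergent tail complexity]
\label{thm:extraction}
Suppose that $T_X(n)\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For $S=\{4^k:k\in\omega\}$, the trace $J_{P,S}^X$ is random.
\item For every schedule with $T_X(s_k)-k-\log\log k\to\infty$, the trace
$J_{P,S}^X$ is random.
\end{enumerate}
In particular, every tail-immune real has a random trace.
\end{theorem}

\begin{proof}
For the schedule in (i), $\sum_{i<n}w_S(i)=O(n)$. Hence a constant function
$\kappa$ satisfies \eqref{eq:capacity}. If the trace were not random,
Lemma~\ref{lem:slots} and \eqref{eq:list} would make $T_X$ bounded on an
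infinite set.

For (ii), take $\kappa=w_S+2$. A nonrandom trace would give
$T_X(n)\leq\log\kappa(n)+O(1)$ for infinitely many $n$. The right side is
bounded off $S$, and it equals $k+\log\log k+O(1)$ at $n=s_k$. Both
possibilities contradict the hypotheses. The last assertion follows from
Lemma~\ref{lem:guess}.
\end{proof}

\begin{corollary}[A dichotomy for every real]
For every $X$, either $X$ has a random trace, or there is a Turing functional
$\Phi$ with $\Phi^{\sigma^nX}(n)=X\res n$ for infinitely many $n$.
\end{corollary}

\begin{proof}
If $T_X$ is bounded on an infinite set, then one description works for
infinitely many $n$.
\end{proof}

\section{Tail-diagonal functions and Turing degrees}

\begin{theorem}[The doubly exponential threshold]
\label{thm:threshold}
Let $h\geq2$ be computable and nondecreasing.
\begin{enumerate}[label=(\roman*)]
\item If $\log\log h(n)=O(n)$, then one total functional maps every
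tail-diagonal $f<h$ to a random real.
\item Otherwise there is a tail-diagonal $f<h$ such that every real computable
from $f$ has effective Hausdorff dimension $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), write $f(j)$ with $\lceil\log h(j)\rceil\leq2^{O(j)}$ bits and
concatenate. Lemma~\ref{lem:guess} and Theorem~\ref{thm:extraction}(i) apply to
the resulting real.

For (ii), we build a nonempty $\Pi^0_1$ class of tail-diagonal functions on
which every total functional has highly compressible output.

\emph{Parameters.} Put $n_0=0$ and $a_0=2$. For $r\geq1$, choose
$n_r>n_{r-1}$ and put
\[
m_r=\prod_{q<r}a_q^{\,n_{q+1}-n_q},\qquad c_r=2^{m_r^2},\qquad
a_r=(r+2)c_1\cdots c_r.
\]
With the earlier parameters fixed, $\log\log a_r=O(n_r)$. Since
$\log\log h(n)/n$ is unbounded, we can computably choose $n_r$ so that
$a_r\leq h(n_r)$. Write $r(i)=r$ for $n_r\leq i<n_{r+1}$, and let $\Omega$ be
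the space of functions with $f(i)<a_{r(i)}$ for all $i$. Its members lie below
$h$, and it has $m_r\geq2^r$ prefixes of length $n_r$.

\emph{Thinning.} Call a nonempty set $B$ of prefixes of length $s$
\emph{$\beta$-branching} if, for every $i<s$, each suffix $x[i+1,s)$ of a
member of $B$ has exactly $\beta(i)$ left extensions of the form $x'[i,s)$ with
$x'\in B$. Suppose that the suffixes $x[n,s)$ are colored with $c$ colors, and
that $c$ divides $\beta(i)$ for $n\leq i<s$. Then $B$ has a monochromatic
subset whose branching is $\beta(i)$ for $i<n$ and $\beta(i)/c$ for $i\geq n$.

To find it, color the shorter suffixes in turn, giving each a most frequent
color among its left extensions. Then start from the empty suffix. At each
position $i\geq n$, retain $\beta(i)/c$ extensions of its color. Below $n$,
retain all extensions.

\emph{Construction.} Let $r\mapsto e_r$ be computable and take every value
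infinitely often. We define branching sets $B_s$ of prefixes of length $s$,
starting with the empty string. To form $B_s$, first append every allowed
symbol to the right of every member of $B_{s-1}$.

Requirement $r\geq1$ acts at the first stage $s\geq n_r$, if there is one, at
which $\Phi_{e_r}^x$ produces its first $m_r$ output bits within $s$ steps for
every prefix $x$ of $\Omega$ of length $s$. It colors each suffix $z=x[n_r,s)$
by the function
\[
y\longmapsto\Phi_{e_r}^{yz}\res m_r
\]
on the $m_r$ prefixes $y$ of length $n_r$. There are at most $c_r$ colors. The
requirement thins the current set to a monochromatic subset. Requirements that
act at the same stage do so in turn.

The branching at position $i$ starts at $a_{r(i)}$. It is divided only by
$c_1,\ldots,c_{r(i)}$, and at most once by each. Hence the required
divisibility holds, and the branching remains at least $r(i)+2$.

\emph{Verification.} Let $\mathcal P$ be the class of $f\in\Omega$ such that
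$f\res s\in B_s$ for all $s$, and such that $\Phi_e^{\sigma^{i+1}f}(i)$ does
not halt with value $f(i)$ whenever $e\leq r(i)$. This is a computably bounded
$\Pi^0_1$ class. Its members are tail-diagonal because $r(i)\to\infty$.

To satisfy the conditions up to $s$, set $f(i)=0$ for $i\geq s$, and choose
$f(s-1),\ldots,f(0)$ in this order within $B_s$. At position $i$ there are at
least $r(i)+2$ choices and at most $r(i)+1$ forbidden values. By compactness,
$\mathcal P$ is nonempty.

Every nonempty computably bounded $\Pi^0_1$ class has a member of
hyperimmune-free degree \cite{JS}. Let $f\in\mathcal P$ be such a member, and
let $Y\leq_Tf$. The running time of the reduction has a computable bound, so
$Y=\Phi_e^f$ for a binary-valued functional that is total on $\Omega$. Every
requirement $r$ with $e_r=e$ then acts. Its chosen color can be found from $r$,
and $Y\res m_r$ is one of the at most $m_r$ values of that color. Thus, for
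infinitely many $r$,
\[
K(Y\res m_r)\leq\log m_r+2\log r+O(1)=O(\log m_r).
\]
Hence $\liminf_nK(Y\res n)/n=0$.
\end{proof}

\begin{corollary}[The oracles that compute random reals]
\label{cor:degrees}
Let $h\geq2$ be computable and nondecreasing, with $\sum_n1/h(n)<\infty$ and
$\log\log h(n)=O(n)$. An oracle computes a Martin--L\"of-random real if and
only if it computes a tail-diagonal function below $h$.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:threshold}(i). For the other, cut a random
real into blocks of lengths $\lfloor\log h(j)\rfloor$ and apply
Proposition~\ref{prop:calibration}(ii) with $p=1/2$.
\end{proof}

For example, one may take $h(n)=(n+2)^2$, $h(n)=2^{n+1}$, or $h(n)=2^{2^n}$.

\section{Application: optimal traces of Bernoulli sources}

The batched von Neumann channel of \cite[Section~7]{Leshem} gives fair-random
traces of $\mu_p$-random reals at densities $r/(2+r)$ with $r<p(1-p)$. The
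optimal rate is not determined there. The predictor $P$, which depends on
neither $p$ nor the schedule, is optimal to within $O(\log n)$ output bits.

\begin{proposition}[Optimal Bernoulli extraction]
\label{prop:bernoulli}
Let $p\in(0,1)$ be computable, let $X$ be $\mu_p$-random, and let $S$ be a
schedule. Put $\iota(n)=-\log\mu_p[X\res n]$.
\begin{enumerate}[label=(\roman*)]
\item If $|S\cap n|\leq\iota(n)-3\log n$ for almost all $n$, then $J_{P,S}^X$
is random.
\item If some predictor gives a random trace of $X$ on $S$, then
$|S\cap n|\leq\iota(n)+2\log n+O(1)$.
\end{enumerate}
In particular, $P$ succeeds if the upper density of $S$ is below $H(p)$, and no
predictor succeeds if it is above $H(p)$.
\end{proposition}

\begin{proof}
Under the hypothesis of (i), Proposition~\ref{prop:calibration} gives
$T_X(n)\geq|S\cap n|+\log n$ for almost all $n$. Hence
Theorem~\ref{thm:extraction}(ii) applies.

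For (ii), the first $|S\cap n|$ trace bits are computable from $X\res n$. The
Levin--Schnorr theorem and Shannon--Fano coding give
\[
|S\cap n|\leq K(X\res n)+O(1)\leq\iota(n)+2\log n+O(1).
\]
Finally, $\iota(n)/n\to H(p)$ by the law of large numbers for random reals.
\end{proof}

\begin{remark}[Individual sequences]
The positive part needs no probabilistic model. By
Theorem~\ref{thm:extraction}(ii), $J_{P,S}^X$ is random for every real $X$ and
every schedule of upper density below $\liminf_nT_X(n)/n$.
\end{remark}

\section{Conclusion}

Bi-immunity of all innovation sequences defines reservoir immunity, while tail
immunity of all innovation sequences is exactly Martin--L\"of randomness. Every
failure of randomness therefore lets an algorithm recover entire blocks from
the future infinitely often, in one of two fixed causal presentations of the
sequence.

For a single presentation, tail immunity already has the computational strength
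of randomness. This describes the oracles that compute random reals by
diagonalization alone, with a sharp doubly exponential limit on the permitted
growth of the diagonal function.

\end{document}
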